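# SUFFICIENT DIMENSION REDUCTION WITH A VANISHING INVERSE MEAN AND A DIVERGING NUMBER OF TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of the central subspace that regress $h$ transformations of the response on $p$ predictors are thought to miss every direction in which the inverse mean vanishes. We show that they can recover such directions when $h$ diverges. The sampling noise in the coefficients estimates the conditional covariance of the predictors, averaged with respect to the leverage of the transformations. Slices with equal counts cancel this information, whereas polynomials, splines and slices of equal width need not. For normal predictors we obtain the limiting accuracy, which has a phase transition in $p/h$. In the quadratic model, the polynomial estimator is consistent if and only if $p=o(h\min\{h,\log(n/h)\})$, and we give an attainable bound on the accuracy of any $h$ transformations. We also determine the order in which the SCAD max penalty selects independent normal predictors. With equal counts, symmetric predictors enter after all irrelevant ones, and the two ends of the solution path together identify the relevant set.

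**Key words and phrases:** Arcsine law, central subspace, coverage condition, leverage, SCAD, sliced inverse regression, symmetric dependence.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that determine the conditional law of a response $Y$. Their coefficient vectors span the central subspace $\mathcal S_{Y|X}$ (Cook (1998)). A large family of estimators regresses transformations $f_1(Y),\ldots,f_h(Y)$ on $X$ by least squares and extracts leading directions from the $p\times h$ coefficient matrix $\hat B$. It includes sliced inverse regression (SIR, Li (1991)), the spline method of Fung et al. (2002), and the polynomial method of Yin and Cook (2002). Wu and Li (2011) studied this family with $p$ diverging and $h$ fixed, and added a SCAD max penalty for variable selection. They assumed the coverage condition, under which the population coefficient matrix $B_0$ spans $\mathcal S_{Y|X}$.

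Coverage fails under symmetric dependence. If $X$ is centered normal and $Y=(b^TX)^2+\sigma\varepsilon$, then $E(X|Y)=0$, so $B_0=0$ for all transformations (Cook and Weisberg (1991)). The theory for many slices or many predictors takes $\mathrm{Cov}\{E(X|Y)\}$ as its target, and so does not address such directions; see Hsing and Carroll (1992), Zhu, Miao, and Peng (2006), Lin, Zhao, and Liu (2018), and Lin et al. (2021). The usual remedy is to use second moments, as in Li and Wang (2007), Jiang and Liu (2014), and Liu, Zhang, and Li (2026). Prendergast and Garnham (2014) repaired least squares by transformations, but theirs depend on a pilot direction obtained from second moments.

We ask what the first-moment estimator itself estimates when its target is zero. The columns of $\hat B$ are then noise, but their covariance depends on the regression, and with enough columns this covariance can be estimated. We identify it, find the exact accuracy of the resulting directions, and determine how many transformations are needed. For the quadratic model with $p$ fixed, the polynomial estimator is consistent whenever $h\to\infty$ and $h=o(n)$. To our knowledge, these are the first consistency results for this family in directions where the inverse mean vanishes.

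The same noise governs variable selection. We describe the SCAD max solution simultaneously for all values of the tuning parameter. With equal counts, it ranks a symmetric predictor below every irrelevant one, which makes that predictor identifiable. With other slicings, it can select exactly the relevant predictors although $B_0=0$.

Several ingredients have precedents. For fixed $h$, conditional covariances enter the null law of the SIR dimension test (Bura and Cook (2001)). The leverage-weighted term that we use is known as a source of bias with many instrumental variables, where equal group sizes remove it (Bekker and van der Ploeg (2005), Hausman et al. (2012)). Our phase transition reduces to that of the spiked covariance model (Baik, Ben Arous, and Péché (2005), Paul (2007)). Transitions in $p/n$ for weighted second-moment matrices were found by Lu and Li (2020), Mondelli and Montanari (2019), and Krzakala, Mergny, and Piccolo (2026). Here $p/n\to0$, and $h$ takes the role of the sample size. Our treatment of polynomials adapts logarithmic potential theory (Rakhmanov (1996), Saff and Totik (1997)) to random nodes.

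Section 2 treats basis estimation and Section 3 variable selection. An example is given in Section 4 and a discussion in Section 5. The conditions and the longer proofs are in the Appendices.

## 2. Dimension Reduction Basis Estimation

### 2.1. Response transformations and their leverage

Let $E(X)=0$, and let $\Sigma=\mathrm{Cov}(X)$ be nonsingular. The dimension $d$ of $\mathcal S_{Y|X}$ is fixed and known. Take a basis $\Gamma$ with $\Gamma^T\Sigma\Gamma=I_d$, and put $U=\Gamma^TX$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $c,C$ for positive constants.

From $n$ independent observations, form the $n\times p$ predictor matrix $\mathbb X$ and the $n\times h$ matrix $F=(f_k(Y_i))$. The transformations may depend on the observed responses but not on the predictors. Each column of $F$ is scaled to have mean square one. Set
$$
\hat\Sigma=\frac{\mathbb X^T\mathbb X}{n},\qquad A=\frac{F^T\mathbb X}{\sqrt n},\qquad \hat B=\frac{\hat\Sigma^{-1}A^T}{\sqrt n},\qquad P=\frac{FF^T}{n}.
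$$
We call the transformations orthonormal if $F^TF=nI_h$, in which case $P$ is their hat matrix. The *leverage measure* is the probability measure
$$
\mu_n=\frac1h\sum_{i=1}^nP_{ii}\,\delta_{Y_i}.
$$

Let $\hat{\mathcal S}$ be spanned by the first $d$ eigenvectors of $\hat B\hat B^T\hat\Sigma$. For orthonormal transformations this is the canonical correlation estimator, and for slice indicators it is SIR. We measure the recovery of a direction $b$ by
$$
R^2(b)=\max_{v\in\hat{\mathcal S}}\rho^2(b,v),\qquad \rho^2(b,v)=\frac{(b^T\Sigma v)^2}{(b^T\Sigma b)(v^T\Sigma v)}.
$$
The factor $\hat\Sigma$ makes the estimator equivariant under linear maps of $X$, so all proofs take $\Sigma=I$. Wu and Li (2011) omit this factor. When $\Sigma=I$, our results and proofs apply to their version too, since $\hat\Sigma$ enters only through its closeness to $I$.

### 2.2. Asymptotic properties

We first identify the leading term of $\hat B\hat B^T$ when $B_0=0$. Normality is not needed here.

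**Theorem 1.** *Suppose $E(X|Y)=0$, Condition* (i) *of Appendix A holds, and $p/h\to0$. Then*
$$
\Big\|\frac nh\hat B\hat B^T-\Sigma^{-1}\Big\{\int\mathrm{Cov}(X|Y=y)\,\mu_n(dy)\Big\}\Sigma^{-1}\Big\|=O_p\Big(\sqrt{\frac ph}\Big).
$$

**Proof of Theorem 1.** Let $W$ denote the integral, and fix a unit vector $u$. Given the responses, $\mathbb Xu$ has independent, centered, uniformly sub-Gaussian entries, and $u^TA^TAu=(\mathbb Xu)^TP(\mathbb Xu)$ has mean $hu^TWu$. Since $\|P\|\le C$ and $\|P\|_F^2\le Ch$, the Hanson–Wright inequality (Vershynin (2018, Theorem 6.2.1)) gives
$$
\Pr\{|u^T(A^TA/h-W)u|>t\}\le2e^{-ch\min(t^2,t)}.
$$
A union bound over a $1/4$-net of size $9^p$ yields $\|A^TA/h-W\|=O_p(\sqrt{p/h})$. Also $h=\mathrm{tr}\,P\le Cn$, so $\|\hat\Sigma-I\|=O_p(\sqrt{p/h})$ by (B.1). Finally, $\|W\|\le C$ and $(n/h)\hat B\hat B^T=\hat\Sigma^{-1}(A^TA/h)\hat\Sigma^{-1}$. ∎

**Corollary 1.** *Suppose in addition that $E(X|U)$ is linear and $\mathrm{Cov}(X|U)$ is constant. If the eigenvalues of $K_n=\int\mathrm{Cov}(U|Y=y)\mu_n(dy)$ exceed $1+c$ with probability tending to one, then $1-R^2(b)=O_p(p/h)$ uniformly over nonzero $b\in\mathcal S_{Y|X}$.*

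**Proof of Corollary 1.** Now $W=I+\Gamma(K_n-I)\Gamma^T$. Apply the Davis–Kahan theorem to $\hat\Sigma^{-1/2}A^TA\hat\Sigma^{-1/2}/h$, which is within $O_p(\sqrt{p/h})$ of $W$. Its leading eigenspace is $\hat\Sigma^{1/2}\hat{\mathcal S}$. ∎

For exact results we use the following variance bound.

**Lemma 1.** *Let the transformations be orthonormal and $E(b^TX|Y)=0$. Put $v(Y)=E\{(b^TX)^2|Y\}$ and $w(Y)=E\{(b^TX)^4|Y\}$. Given the responses, $\|Ab\|^2$ has mean $\sum_iP_{ii}v(Y_i)$ and variance at most $2\sum_iP_{ii}w(Y_i)$.*

**Proof of Lemma 1.** With $v_i=v(Y_i)$ and $w_i=w(Y_i)$, the variance is $\sum_iP_{ii}^2(w_i-v_i^2)+2\sum_{i\ne l}P_{il}^2v_iv_l$. Use $2v_iv_l\le w_i+w_l$ and $\sum_lP_{il}^2=P_{ii}$. ∎

In general the inverse mean vanishes in only some directions. Choose $\Gamma=(\Gamma_1,\Gamma_2)$, with $U_k=\Gamma_k^TX$, so that $\mathrm{Cov}\{E(U_1|Y)\}$ is nonsingular of order $r<d$ and $E(U_2|Y)=0$. We call the columns of $\Gamma_1$ *visible* and those of $\Gamma_2$ *hidden*. When $\mu_n\to\mu$, rotate $\Gamma_2=(b_1,\ldots,b_{d-r})$ so that
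$$
K=\int\mathrm{Cov}(U_2|Y=y)\,\mu(dy)=\mathrm{diag}(\kappa_1,\ldots,\kappa_{d-r}).
$$

**Theorem 2.** *Suppose the transformations are orthonormal and Conditions* (ii)–(v) *hold. Let $h\to\infty$, $(h+p)/n\to0$, and $p/h\to\gamma\in[0,\infty]$. If $\gamma<\infty$, then $R^2(b)\to1$ in probability for every visible direction $b$. If $\gamma>0$ or $\kappa_j>1$, then in probability*
$$
R^2(b_j)\to\psi(\kappa_j,\gamma)=
\begin{cases}
\dfrac{1-\gamma/(\kappa_j-1)^2}{1+\gamma/(\kappa_j-1)},&\kappa_j>1+\sqrt\gamma,\\[2ex]
0,&\kappa_j\le1+\sqrt\gamma.
\end{cases}
$$
*In particular, if all $\kappa_j>1$, then $\hat{\mathcal S}$ is consistent for $\mathcal S_{Y|X}$ if and only if $\gamma=0$.*

The proof is given in Appendix B.

**Remark 1.** If $\mu$ is the law of $Y$, then $K=I$ in every regression. No other $\mu$ has this property. Indeed, for any other $\mu$ there is a continuous $\chi$ with $|\chi|\le1/2$ and $E\chi(Y)=0<\int\chi\,d\mu$. Give $(U,Y)$ the density $1+\chi(y)(e^{-1/2}-\cos u)$ with respect to the product of $N(0,1)$ and the law of $Y$. The marginals are unchanged, $E(U|Y)=0$, and $\kappa=1+e^{-1/2}\int\chi\,d\mu>1$.

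### 2.3. Slices, splines and polynomials

By the *polynomial transformations* we mean an orthonormal basis for the sample-centered powers $Y,\ldots,Y^h$.

**Theorem 3.**

(a) *Suppose the transformations are orthonormal and, on the sample, span the same space as $h$ functions that vanish outside intervals $I_1,\ldots,I_h$, respectively. Suppose no point lies in more than $c_0$ of these intervals, and let $t_k\in I_k$. Then*
$$
\sup_y\big|\mu_n(-\infty,y]-h^{-1}\#\{k:t_k\le y\}\big|\le c_0/h.
$$

(b) *Suppose $Y$ takes values in $[y_-,y_+]$ and has a density that is positive almost everywhere there. For the polynomial transformations with $h\to\infty$ and $h/n\to0$, the measure $\mu_n$ converges weakly in probability to the arcsine law, with density $\pi^{-1}\{(y-y_-)(y_+-y)\}^{-1/2}$.*

The proof is in Appendix B. Part (a) covers slices, B-splines, and the transformations of Cook and Ni (2006). Equal counts and quantile knots give the law of $Y$, which is the exceptional case of Remark 1. Equal widths and equally spaced knots give the uniform law. The population version of (b) is classical (Máté, Nevai, and Totik (1991), Simon (2009)).

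When the conditional variance is unbounded, the leverage can move into the tail of $Y$, and far fewer than $p$ transformations may suffice. Consider the standard counterexample to first-moment methods,
$$
Y=(b^TX)^2+\sigma\varepsilon,\qquad X\sim N(0,\Sigma),\qquad b^T\Sigma b=1,\tag{2.1}
$$
where $\sigma\ge0$ is fixed and $\varepsilon\sim N(0,1)$ is independent of $X$.

**Theorem 4.** *Under* (2.1)*, use the polynomial transformations with $h\to\infty$ and $(h+p)/n\to0$. Then*
$$
R^2(b)=\frac{g_n}{g_n+p}+o_p(1),\qquad g_n=hL-\frac{L^2}{8},\qquad L=\min\Big\{\log\frac nh,\ 4h\Big\}.
$$
*Hence $\hat{\mathcal S}$ is consistent if and only if $p=o(h\min\{h,\log(n/h)\})$.*

The next result bounds what any choice of transformations can achieve.

**Theorem 5.** *Let $X$ be normal, $h\to\infty$, and $(h+p)/n\to0$. Let $b\in\mathcal S_{Y|X}$ be nonzero with $E(b^TX|Y)=0$. The regression may change with $n$. For any $h$ transformations,*
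$$
\max_{v\in\mathrm{Span}(\hat B)}\rho^2(b,v)\le\frac{2h\log(n/h)}{2h\log(n/h)+p}+o_p(1).
$$
*Under* (2.1)*, $R^2(b)$ attains this bound when the transformations are the indicators of the $h$ largest responses.*

Both proofs are in Appendix B.

**Remark 2.** When $h/\log n\to\infty$, Theorem 4 gives $g_n\sim h\log(n/h)$. Polynomials then attain half of the largest possible signal, and are consistent under (2.1) whenever any $h$ transformations are.

## 3. Variable Selection

### 3.1. The SCAD max penalty with many slices

Partition the range of $Y$ into $h$ intervals containing $n_1,\ldots,n_h$ observations. Let $f_k$ be $\sqrt{n/n_k}$ times the indicator of the $k$th interval. The criterion of Wu and Li (2011) is
$$
Q(B)=\frac1n\|F-\mathbb XB\|_F^2+\sum_{j=1}^pp_\lambda\Big(\max_{k\le h}|\beta_{jk}|\Big).
$$
Here $p_\lambda$ is the SCAD penalty of Fan and Li (2001), with $p_\lambda(0)=0$, $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, and $a>2$. Let $\mathcal A(\tau)$ index the nonzero rows of the minimizer at
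$$
\lambda=\tau h\sqrt{8/(\pi n)}.
$$

Suppose the first $q$ predictors are the relevant ones. Put $m_j(y)=E(X_j|Y=y)$ and $v_j(y)=\mathrm{Var}(X_j|Y=y)$. A relevant predictor is *hidden* if $m_j\equiv0$, and *visible* otherwise. Define
$$
s_j=\begin{cases}\infty,&X_j\text{ visible},\\ \int\sqrt{v_j}\,d\mu,&X_j\text{ hidden},\\ 1,&X_j\text{ irrelevant}.\end{cases}
$$

### 3.2. Asymptotic properties

As $\tau$ decreases, predictor $j$ enters near $\tau=s_j$.

**Theorem 6.** *Suppose Conditions* (iii) *and* (vi) *hold, $p=o(\sqrt n)$, $h/\log p\to\infty$, and $\min_kn_k\to\infty$ in probability. For every $\delta>0$, with probability tending to one, $Q$ has a unique local minimizer for every $\tau>0$, and*
$$
\begin{aligned}
\mathcal A(\tau)&\subseteq\{j:s_j>\tau-\delta\}&&\text{for all }\tau>0,\\
\mathcal A(\tau)&\supseteq\{j:s_j\ge\tau+\delta\}&&\text{for all }0<\tau\le1/\delta.
\end{aligned}
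$$

The proof is in Appendix B.

**Corollary 2.** *Under the conditions of Theorem 6, the following hold with probability tending to one.*

(a) *Suppose the slice counts differ by at most one, and hidden predictors exist, each with nonconstant $v_j$. Their largest score $s^*$ is less than one. No value of $\lambda$ selects a hidden predictor without also selecting all $p-q$ irrelevant ones. For fixed $s^*<\tau_1<1<\tau_2$,*
$$
\mathcal A(\tau_2)\cup\mathcal A(\tau_1)^c=\{1,\ldots,q\}.
$$

(b) *For any slicing and any fixed $\tau$ with $1<\tau<\min_{j\le q}s_j$, we have $\mathcal A(\tau)=\{1,\ldots,q\}$.*

**Proof of Corollary 2.** In (a), $\mu$ is the law of $Y$. Jensen's inequality gives $s_j=E\sqrt{v_j(Y)}<\{Ev_j(Y)\}^{1/2}=1$ for hidden $j$. All claims follow from Theorem 6 with $\delta$ small. ∎

**Remark 3.** Because (a) holds for all $\lambda$ at once, no tuning rule, including BIC, can make the usual selector consistent with equal counts. Keeping the predictors that enter first together with those that enter last is consistent. The Jensen gap behind this is the one that Geary's (1935) normality test detects in a scale mixture.

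## 4. An Example

Let $X$ be normal and $Y=\cos U$, where $U=b^TX\sim N(0,1)$. Given $Y=\cos t$ with $t\in[0,\pi]$, the variable $U$ lies in $\pm t+2\pi\mathbb Z$, with weights proportional to the normal density. Hence $E(U|Y)=0$, Condition (iv) holds, and $\mathrm{Var}(U|Y=\cos t)\ge t^2$. The density of $Y$ is bounded below on $(-1,1)$, so the smallest equal-width slice count diverges if $h\log h=o(n)$.

By Theorem 3, equal widths give $\kappa\ge\frac12\int_0^\pi t^2\sin t\,dt=(\pi^2-4)/2$. Polynomials make $t$ uniform, so $\kappa\ge\pi^2/3$. Table 1 follows from Theorem 2.

**Table 1.** Limits of $R^2(b)$ for $Y=\cos(b^TX)$ as $p\to\infty$ with $p\log p=o(n)$.

| Transformations | $\kappa$ | $h=p$ | $h=10p$ |
|---|---|---|---|
| Equal-count slices | $1$ | $0$ | $0$ |
| Equal-width slices | $\ge2.93$ | $\ge0.48$ | $\ge0.92$ |
| Polynomials | $\ge3.28$ | $\ge0.56$ | $\ge0.93$ |

For selection, take $Y=\cos X_1$ under the conditions of Theorem 6. Equal widths give $s_1\ge\frac12\int_0^\pi t\sin t\,dt=\pi/2$, so $X_1$ is the first predictor to enter. With equal counts it is the last.

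## 5. Discussion

Whether a first-moment estimator finds a symmetric direction depends on how its transformations distribute leverage. We do not claim that these estimators outperform second-moment methods. The angular rate in Corollary 1 is $\sqrt{p/h}$, which reaches $\sqrt{p/n}$ only when $h$ is of order $n$.

Our results are asymptotic, and we have not studied finite-sample performance. The exact limits assume normal predictors, and Theorem 6 also assumes independence. The selection order under correlation remains open. So does the question of what $\hat B$ reveals when the first two inverse moments are both constant.

## Appendix A: Technical Conditions

(i) The eigenvalues of $\Sigma$ lie in $[1/C,C]$, and $\|P\|\le C$. For every unit vector $u$, $E[\exp\{(u^T\Sigma^{-1/2}X)^2/C\}|Y]\le2$ almost surely.

(ii) $X$ is normal, and the law of $(U,Y)$ does not depend on $n$.

(iii) The support of $Y$ is an interval $\mathcal Y$, and $\mu_n$ converges weakly in probability to a nonrandom probability measure $\mu$.

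(iv) $\mathrm{Cov}(U_2|Y=y)$ is continuous on $\mathcal Y$, and $E(\|U_2\|^4|Y)\le C$.

(v) If $r>0$, then $\lambda_{\min}(\Gamma_1^TA^TA\Gamma_1)\ge n/C$ with probability tending to one.

(vi) $X\sim N(0,I_p)$, and $Y$ is independent of $X$ given $X_1,\ldots,X_q$. Both $q<p$ and the law of $(X_1,\ldots,X_q,Y)$ are fixed. For $j\le q$, the functions $m_j$ and $v_j$ are continuous on $\mathcal Y$, and $E[\{X_j-m_j(Y)\}^4|Y]\le C$. For visible $j$, $\mu(m_j\ne0)>0$.

**Remark 4.** Condition (v) asks only that the transformations detect the visible directions. It is void when $E(X|Y)=0$.

## Appendix B: Proofs

We use the following bound (Vershynin (2018, Theorem 4.6.1)). If a $k\times l$ matrix $Z$ has independent, centered, isotropic, uniformly sub-Gaussian rows, then
$$
\|Z^TZ-kI\|=O_p(\sqrt{kl}+l).\tag{B.1}
$$
For the normal-theory results of Section 2, let $\Gamma$ consist of the first $d$ coordinate vectors. With orthonormal transformations, the last $p-d$ columns of $A$ then form a standard normal matrix $N$, independent of the first $d$ columns.

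**Proof of Theorem 2.** Write $A=(A_1,A_2,N)$, with $A_k=A\Gamma_k$. Lemma 1 and polarization give $A_2^TA_2/h\to K$ in probability.

If $\gamma=\infty$, then $\|A_2^Tu\|^2/\|N^Tu\|^2=O_p(h/p)$ uniformly over unit $u$, by (B.1). Every vector in $\hat{\mathcal S}$ is a multiple of some $\hat\Sigma^{-1}A^Tu$, so $R^2(b_j)\to0$. Assume from now on that $\gamma<\infty$.

*Step 1: separating the visible directions.* Let $\bar A_1$ be the mean of $A_1$ given the responses, so that $\|\bar A_1\|_F^2=O_p(n)$. Conditionally, each column of $A_2$ is centered with covariance at most $CI$. Thus $\bar A_1^TA_2=O_p(\sqrt n)$.

The conditional mean of $\|A_1-\bar A_1\|_F^2$ is at most $\sum_iP_{ii}E(\|U_1\|^2|Y=Y_i)$. By the Cauchy–Schwarz inequality this is $O_p(\sqrt{hn})=o_p(n)$. Hence $A_1^TA_2=o_p(\sqrt{nh})$.

Let the rows of the $(h-r)\times h$ matrix $O$ be an orthonormal basis for $\mathrm{Span}(A_1)^\perp$. Put $\tilde A=OA_2$ and $\tilde N=ON$. Condition (v) gives $\tilde A^T\tilde A/h\to K$, and $\tilde N$ is standard normal and independent of $\tilde A$. Define
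$$
S=h^{-1}(\tilde A,\tilde N)^T(\tilde A,\tilde N),\qquad M=\mathrm{diag}(A_1^TA_1/h,\ S).
$$
Block elimination gives $A^TA/h=D^TMD$. The only nonzero block of $D-I$ is $(A_1^TA_1)^{-1}A_1^T(A_2,N)$, of norm $O_p(\sqrt{(h+p)/n})$. Therefore
$$
\tilde M=h^{-1}\hat\Sigma^{-1/2}A^TA\hat\Sigma^{-1/2}=\Delta^TM\Delta,\qquad\|\Delta-I\|=o_p(1).
$$
By the minimax principle, the ordered eigenvalues of $\tilde M$ and $M$ agree up to factors $1+o_p(1)$. For nonreal $z$, we have $\tilde M-z=\Delta^T\{M-z(\Delta\Delta^T)^{-1}\}\Delta$, so
$$
\|(\tilde M-z)^{-1}-(M-z)^{-1}\|=o_p(1).\tag{B.2}
$$

*Step 2: reduction to spectral measures.* For a column $b$ of $\Gamma$, let $\nu_b$ be the measure with Stieltjes transform $b^T(\tilde M-z)^{-1}b$. Up to $o_p(1)$, $R^2(b)$ is the squared projection of $b$ on the first $d$ eigenvectors of $\tilde M$.

Put $\zeta=(1+\sqrt\gamma)^2$. Deleting $d$ rows and columns of $M$ leaves $\tilde N^T\tilde N/h$, whose norm is at most $\zeta+o_p(1)$. If $\gamma>0$, its $d$th eigenvalue also tends to $\zeta$ (Bai and Silverstein (2010)). Interlacing gives, for every $\epsilon>0$,
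$$
\nu_b(\zeta+\epsilon,\infty)-o_p(1)\le R^2(b)\le\nu_b[\zeta-\epsilon,\infty)+o_p(1),\tag{B.3}
$$
where the upper bound is asserted for $\gamma>0$.

For visible $b$, (B.2) and Condition (v) show that the transform of $\nu_b$ tends to zero. Its mass escapes to infinity, so $R^2(b)\to1$. If $\gamma=0$, then $\|Mb_j-\kappa_jb_j\|=o_p(1)$, so $\nu_{b_j}\to\delta_{\kappa_j}$. This settles that case.

*Step 3: the case $0<\gamma<\infty$.* By the Marchenko–Pastur theorem, the spectral law of $T=\tilde N\tilde N^T/h$ has a limit whose Stieltjes transform $\mathfrak m$ solves $z=-1/\mathfrak m+\gamma/(1+\mathfrak m)$. On $(\zeta,\infty)$, $\mathfrak m$ increases from $-1/(1+\sqrt\gamma)$ to zero, with
$$
1/\mathfrak m'=\mathfrak m^{-2}-\gamma(1+\mathfrak m)^{-2},\qquad\mathfrak m'(\zeta+)=\infty.
$$
By the Schur complement formula, the leading block of $(S-z)^{-1}$ is
$$
-z^{-1}\{I+h^{-1}\tilde A^T(T-z)^{-1}\tilde A\}^{-1}.
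$$
Since $T$ is orthogonally invariant and independent of $\tilde A$, we have $h^{-1}\tilde A^T(T-z)^{-1}\tilde A\to\mathfrak m(z)K$. By (B.2), $\nu_{b_j}$ converges to the probability measure with transform $-1/[z\{1+\kappa_j\mathfrak m(z)\}]$.

On $(\zeta,\infty)$ this transform is real and analytic, except for a pole where $\mathfrak m=-1/\kappa_j$. The pole exists exactly when $\kappa_j>1+\sqrt\gamma$. It lies at $z_j=\kappa_j+\gamma\kappa_j/(\kappa_j-1)$ and has mass $1/\{z_j\kappa_j\mathfrak m'(z_j)\}=\psi(\kappa_j,\gamma)$. The mass at $\zeta$ is
$$
\lim_{x\downarrow\zeta}\frac{x-\zeta}{x\{1+\kappa_j\mathfrak m(x)\}}=0,
$$
where $\mathfrak m'(\zeta+)=\infty$ is used in the critical case. Letting $\epsilon\downarrow0$ in (B.3) completes the proof. ∎

Theorems 3–5 need two more lemmas. The first treats a single strong direction.

**Lemma 2.** *Let $X$ be normal, the transformations orthonormal, $p/n\to0$, and $g_n/h\to\infty$. Let $b\in\mathcal S_{Y|X}$ satisfy $b^T\Sigma b=1$, and put $G=\|Ab\|^2$.*

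(a) *If $G\le g_n\{1+o_p(1)\}$, then $\max_{v\in\mathrm{Span}(\hat B)}\rho^2(b,v)\le g_n/(g_n+p)+o_p(1)$.*

(b) *If $d=1$ and $G/g_n\to1$ in probability, then $R^2(b)=g_n/(g_n+p)+o_p(1)$.*

**Proof of Lemma 2.** By (B.1), $\|NN^T-pI\|=o_p(g_n+p)$. For unit $u$,
$$
\rho^2(b,A^Tu)=\frac{(u^TAb)^2}{\|A^Tu\|^2}\le\frac{G}{G+\|N^Tu\|^2}.
$$
Multiplication by $\hat\Sigma^{-1}$ changes angles by $o_p(1)$ uniformly, which proves (a).

For (b), pass to a subsequence on which $g_n/(g_n+p)\to\alpha$. The case $\alpha=0$ follows from (a). Otherwise, with $\bar u=Ab/\sqrt G$, both $AA^T/(g_n+p)$ and $A\hat\Sigma^{-1}A^T/(g_n+p)$ equal $\alpha\bar u\bar u^T+(1-\alpha)I+o_p(1)$. The leading eigenvector $\hat u$ of the latter is thus $\pm\bar u+o_p(1)$, and $\rho^2(b,A^T\hat u)\to\alpha$. The vector $\hat\Sigma^{-1}A^T\hat u$ spans $\hat{\mathcal S}$. ∎

Let $\omega$ be the arcsine law on $[-1,1]$, and let $T_k$ be the Chebyshev polynomials. For $|z|\le1$ and $k\ge1$, we have the classical identities
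$$
\int\log|x-z|\,\omega(dx)=-\log2,\qquad\int T_k(x)\log|x-z|\,\omega(dx)=-\frac{T_k(z)}k.\tag{B.4}
$$
The first integral exceeds $-\log2$ when $|z|>1$. For $\theta\in[0,1]$, put $\omega_\theta(dx)=(1-\theta x)\omega(dx)$. By (B.4), $u_\theta(x)=\int\log|x-z|\,\omega_\theta(dz)$ equals $-\log2+\theta x$ on $[-1,1]$.

**Lemma 3.** *Let $x_1,\ldots,x_n$ be distinct reals, which may depend on $n$. Let $m<n$ and $m\to\infty$, and let $H$ be the hat matrix of polynomials of degree less than $m$ at these points. Suppose the following hold for some $\theta\in[0,1]$.*

(a) *$\sum_iH_{ii}x_i^2=O(m)$.*

(b) *The minimum of $n^{-1}\sum_i\varphi(x_i)^2$ over monic $\varphi$ of degree $m$ is at most $\exp[2m\{-\log2-\theta+o(1)\}]$.*

(c) *For every integer $s\ge1$ and every $\epsilon>0$, all but $o(m)$ of the $sm$ equal cells of $[-1,1]$ contain at least $n\exp[-2m\{\theta(x+1)+\epsilon\}]$ points, where $x$ is the midpoint of the cell.*

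*Then $m^{-1}\sum_iH_{ii}x_i\to-\theta/2$. If all $|x_i|\le1$, then $m^{-1}\sum_iH_{ii}\delta_{x_i}\to\omega_\theta$ weakly.*

**Proof of Lemma 3.** Let $D=\mathrm{diag}(x_i)$, and let $J$ be $HD$ restricted to the range of $H$. Denote its eigenvalues by $z_1,\ldots,z_m$ and its characteristic polynomial by $\varphi^*$. The Cayley–Hamilton theorem gives $H\varphi^*(D)\mathbf 1=\varphi^*(J)\mathbf 1=0$. So $\varphi^*$ is orthogonal to all lower degrees and is the minimizer in (b).

Let $\nu_m=m^{-1}\sum_j\delta_{z_j}$. Since $\sum_jz_j^2\le\mathrm{tr}(HD^2)=O(m)$, every subsequence has a further one on which $\nu_m\to\nu$ weakly, with uniformly integrable first moments. The map $z\mapsto\log|\cdot-z|$ is continuous into $L^1[-1,1]$, with norm $O(1+|z|)$. Therefore
$$
u^{(m)}=m^{-1}\log|\varphi^*|\ \longrightarrow\ u=\int\log|\cdot-z|\,\nu(dz)\quad\text{in }L^1[-1,1].
$$

Fix $s$ and $\epsilon$, and let $\delta=2/(sm)$ be the cell length. By (b) and (c), all but $o(m)$ cells contain a point $x$ with $u^{(m)}(x)\le-\log2+\theta x+2\epsilon$. Discard the cells at distance less than $\delta$ from some $z_j$. There are at most $3m$ of them, of total length at most $6/s$.

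On a remaining cell $I$, the oscillation of $u^{(m)}$ is at most $m^{-1}\sum_j\delta/\mathrm{dist}(I,z_j)$. These bounds sum over cells to at most $2\{1+\log(sm)\}$, so only $o(m)$ of them exceed $\epsilon$. Thus $u^{(m)}(x)\le-\log2+\theta x+3\epsilon$ outside a set of length $6/s+o(1)$. Letting $m\to\infty$, then $s\to\infty$ and $\epsilon\to0$, gives $u\le u_\theta$ almost everywhere on $[-1,1]$.

By (B.4), $\int u\,d\omega\ge-\log2=\int u_\theta\,d\omega$, with equality only if $\nu$ is carried by $[-1,1]$. Hence $\nu$ is carried there and $u=u_\theta$ almost everywhere. Integrating against $T_k\,d\omega$ shows that $\nu$ and $\omega_\theta$ have the same Chebyshev moments, so $\nu=\omega_\theta$. The first claim follows from $\sum_iH_{ii}x_i=\mathrm{tr}\,J$.

For the second claim we compare moments, as in Simon (2009). The operators $J^k$ and $HD^k$ agree on polynomials of degree less than $m-k$, and both have norm at most one. Thus $|\mathrm{tr}\,J^k-\sum_iH_{ii}x_i^k|\le2k$ for each $k$. ∎

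For random points, we apply Lemma 3 along almost surely convergent subsequences.

**Proof of Theorem 3.** (a) Let $h_-$ and $h_+$ count the intervals contained in $(-\infty,y]$ and in $(y,\infty)$. Then $h-h_--h_+\le c_0$. The matrix $P$ dominates the projection onto the span of either group of functions. Hence $\sum_{Y_i\le y}P_{ii}\ge h_-$ and $\sum_{Y_i>y}P_{ii}\ge h_+$. Both $h\mu_n(-\infty,y]$ and $\#\{k:t_k\le y\}$ therefore lie in $[h_-,h-h_+]$.

(b) Rescale to $[-1,1]$, and take $x_i=Y_i$, $m=h+1$, and $\theta=0$. Then $P=H-\mathbf 1\mathbf 1^T/n$, so it suffices to check the hypotheses of Lemma 3. Hypothesis (a) is immediate, and the monic Chebyshev polynomial gives (b).

For (c), choose $\eta_n\to0$ with $\eta_n\ge1/m$ and $n\eta_n/m\to\infty$. Cells of probability less than $\eta_n/m$ have total probability at most $s\eta_n$. As the density is positive almost everywhere, their total length tends to zero, so there are $o(m)$ of them. By Chebyshev's inequality, each other cell holds at least half its expected count, and hence at least $n/(2m^2)$ points, with probability at least $1-4m/(n\eta_n)$. Markov's inequality gives (c). ∎

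**Proof of Theorem 4.** Put $m=h+1$ and $\ell=\log(n/h)$. Redefine $L=\min(\ell,4m)$ and $g_n=mL-L^2/8$, which changes $g_n$ by a factor $1+o(1)$. Note that $L\to\infty$ and $g_n\ge mL/2$. Set $x_i=Y_i/L-1$.

Along a subsequence, $L/(4m)\to\theta$, and either $L=\ell$ throughout (Case A) or $L=4m$ throughout (Case B, where $\theta=1$). We use two elementary facts. First, $Ee^{tY}<\infty$ for all real $t<1/2$. Second, the density of $Y$ is at least $cy^{-1/2}e^{-y/2}$ for $y\ge1$. The first three steps verify the hypotheses of Lemma 3.

*Step 1: hypothesis* (c). Fix $\eta>0$. A cell in $[-1+\eta,1-\eta]$ with midpoint $x$ has expected count at least $c_s(n/m)e^{-L(x+1)/2}$. Since $L\le\ell$, this is at least $c_s(n/m)(h/n)^{1-\eta/2}\to\infty$. As in the preceding proof, all but $o_p(m)$ of these cells hold at least half their expected count. Since $L(x+1)/2=2m\theta(x+1)+o(m)$ and $\eta$ is arbitrary, (c) follows.

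*Step 2: hypothesis* (a). We show that there is a constant $C_1$ such that, for every $\epsilon\in(0,1)$,
$$
\sum_{i:\,x_i\notin[-1-\epsilon,\,C_1]}H_{ii}x_i^2=o_p(m).\tag{B.5}
$$
In Case A, the exponential moments give $E\{x_1^2\,1(|x_1|>1+\epsilon)\}=o(e^{-\ell})$. Thus
$$
\sum_ix_i^2\,1(|x_i|>1+\epsilon)=o_p(m),\tag{B.6}
$$
and (B.5) holds with $C_1=2$.

In Case B, apply (c) with $s=3$. With probability tending to one, there are $m$ pairwise nonadjacent cells, each holding at least $ne^{-6m}$ points. Given $\varphi$ of degree less than $m$, choose in each cell a sample point minimizing $|\varphi|$. The chosen points $t_1<\cdots<t_m$ satisfy $|t_j-t_k|\ge2|j-k|/(3m)$. Lagrange interpolation gives
$$
\max_{[-1,1]}|\varphi|\le\frac{(6m)^{m-1}}{(m-1)!}\max_j|\varphi(t_j)|\le(6e)^m\max_j|\varphi(t_j)|.
$$
Hence $\sum_l\varphi(x_l)^2\ge ne^{-12m}\max_{[-1,1]}\varphi^2$. Chebyshev's extremal inequality gives $|\varphi(x)|\le(2|x|)^{m-1}\max_{[-1,1]}|\varphi|$ for $|x|\ge1$. Since $H_{ii}=\max_\varphi\varphi(x_i)^2/\sum_l\varphi(x_l)^2$, we obtain
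$$
H_{ii}x_i^2\le n^{-1}(2e^6|x_i|)^{2m}\qquad\text{when }|x_i|\ge1.
$$
Choose $C_1>1$ so that $(2e^6x)^2\le e^{x+1}$ for $x>C_1$. Choose $t>0$ so that $(2e^6x)^2\le e^{-4t(x+1)}$ for $x<-1-\epsilon$. As $Y_i=4m(x_i+1)$, the sum in (B.5) is at most $n^{-1}\sum_i(e^{Y_i/4}+e^{-tY_i})=O_p(1)$.

*Step 3: hypothesis* (b). Let $\varphi_k$ be monic of degree $k$, with zeros at the $(j-1/2)/k$ quantiles of $\omega_\theta$. The function $\log\max(|x-z|,\delta)$ is Lipschitz in $z$, uniformly in $x$. Its $\omega_\theta$-integral exceeds $u_\theta(x)$ by $O(\sqrt\delta)$, uniformly in $x$. It follows that $u_\theta$ is continuous and that
$$
k^{-1}\log|\varphi_k|\le u_\theta+o(1)\quad\text{uniformly on }\mathbb R.
$$
Put $\Phi=u_\theta+\log2+\theta$, which equals $\theta(x+1)$ on $[-1,1]$. Fix $\eta\in(0,1)$.

In Case A, choose $\epsilon<1$ with $\Phi(x)\le\theta(x+1)+\eta$ for $|x|\le1+\epsilon$. Let $k$ sample points lie outside this interval, and take $\varphi(x)=\varphi_{m-k}(x)\prod(x-x_i)$, the product running over those points. By (B.6), $k=o_p(m)$, and on the interval the product is at most $\prod2|x_i|\le e^{\sum|x_i|}=e^{o_p(m)}$ in absolute value. At the remaining points $Y_i\le12m$, so
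$$
2m\theta(x_i+1)\le(1-\eta)Y_i/2+6\eta m+o(m).
$$
Therefore
$$
\frac1n\sum_i\varphi(x_i)^2\le e^{2m\{-\log2-\theta+4\eta+o_p(1)\}}\,\frac1n\sum_ie^{(1-\eta)Y_i/2}.
$$

In Case B, take $\varphi=\varphi_m$. For $x>1$, we have $\Phi'(x)=\int(1-z)(x-z)^{-1}\omega(dz)<1$, so $\Phi(x)\le x+1$ on $[-1,\infty)$. Since $\Phi$ is continuous and grows logarithmically, there are $\delta,t>0$ with
$$
\Phi(x)\le\eta+\max\{(1-\delta)(x+1),\,-t(x+1)\}\quad\text{for all }x.
$$
Therefore
$$
\frac1n\sum_i\varphi(x_i)^2\le e^{2m\{-\log2-1+\eta+o(1)\}}\,\frac1n\sum_i\big\{e^{(1-\delta)Y_i/2}+e^{-tY_i/2}\big\}.
$$
In both cases the last average is $O_p(1)$ and $\eta$ is arbitrary, which proves (b).

*Step 4: conclusion.* Lemma 3 gives $\sum_iH_{ii}Y_i=mL\{1-\theta/2+o_p(1)\}=g_n\{1+o_p(1)\}$. By (B.5),
$$
\sum_iH_{ii}\max(-Y_i,0)=o_p(mL),\qquad\sum_iH_{ii}Y_i^2=O_p(mL^2).
$$
We next check that
$$
E[\{U^2-\max(Y,0)\}^2\,|\,Y]\le C.\tag{B.7}
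$$
This is trivial if $\sigma=0$. Otherwise, the density of $U^2$ given $Y=y$ is proportional to $t^{-1/2}\exp\{-(t-y')^2/(2\sigma^2)\}$ on $t>0$, where $y'=y-\sigma^2/2$. For $y'\ge1$, this function has integral at least $c/\sqrt{y'}$. Splitting at $y'/2$ shows that its integral against $(t-y')^2$ is at most $C/\sqrt{y'}$. For $y'\le1$, the monotone likelihood ratio bounds $E(U^4|Y=y)$ by its value at $y'=1$. This proves (B.7).

In the notation of Lemma 1, (B.7) gives $|v(y)-\max(y,0)|\le C$ and $w(y)\le C(1+y^2)$. Since $P_{ii}=H_{ii}-1/n$, the variable $\|Ab\|^2$ has conditional mean $g_n\{1+o_p(1)\}$ and conditional variance $O_p(mL^2)=o_p(g_n^2)$. Lemma 2(b) completes the proof. ∎

**Proof of Theorem 5.** Normalize $b$. Enlarging the span of the transformations can only enlarge $\mathrm{Span}(\hat B)$, so we may take $h$ orthonormal transformations. Put $t=2\log(n/h)$. Jensen's inequality and $\Pr\{(b^TX)^2>x\}\le e^{-x/2}$ give
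$$
E\{v(Y)-t\}_++E\{w(Y)-4t^2\}_+=O(e^{-t/2})=O(h/n).
$$
Since $0\le P_{ii}\le1$ and $\sum_iP_{ii}=h$, it follows that
$$
\sum_iP_{ii}v(Y_i)\le ht+O_p(h),\qquad\sum_iP_{ii}w(Y_i)\le4ht^2+O_p(h).
$$
Lemma 1 gives $\|Ab\|^2\le ht\{1+o_p(1)\}$, and Lemma 2(a) gives the bound.

Under (2.1), for fixed $\epsilon\in(0,1)$, the number of responses above $(1-\epsilon)t$ is binomial. Its mean is at least $cnt^{-1/2}(h/n)^{1-\epsilon}$, which is of larger order than $h$. So the $h$ largest responses exceed $(1-\epsilon)t$ with probability tending to one. For their indicators, (B.7) and Lemma 1 give $\|Ab\|^2=ht\{1+o_p(1)\}$. Apply Lemma 2(b). ∎

**Proof of Theorem 6.** Work on the event $\|\hat\Sigma-I\|\le1/4$, whose probability tends to one.

*Step 1: the selection rule.* The function $p_\lambda(|t|)+t^2/2$ is convex. So is
$$
p_\lambda(\|\beta\|_\infty)+\|\beta\|^2/2=\max_k\{p_\lambda(|\beta_k|)+\|\beta\|^2/2\}.
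$$
Hence $Q$ is strictly convex for every $\lambda$. Denote its minimizer by $\tilde B$, with rows $\tilde\beta_j$. Let $a_j$ be the $j$th column of $A$, and put
$$
a_j^*=a_j-\sqrt n\sum_{l\ne j}\hat\Sigma_{jl}\tilde\beta_l.
$$
The row $\tilde\beta_j$ minimizes the strictly convex function $\hat\Sigma_{jj}\|\beta\|^2-2n^{-1/2}\beta^Ta_j^*+p_\lambda(\|\beta\|_\infty)$. Its directional derivatives at zero show that
$$
j\in\mathcal A(\tau)\iff2n^{-1/2}\|a_j^*\|_1>\lambda\iff h^{-1}\|a_j^*\|_1>\tau\sqrt{2/\pi}.\tag{B.8}
$$

*Step 2: removing the cross terms.* Use subscripts $+$ and $-$ for the relevant and irrelevant blocks. Setting either block of $\tilde B$ to zero cannot decrease $Q$. Thus
$$
\|\tilde B_\pm\|_F\le3n^{-1/2}\|A_\pm\|_F+3\|\hat\Sigma-I\|\,\|\tilde B_\mp\|_F.
$$
Here $\|A_+\|_F^2\le\|\mathbb X_+\|_F^2=O_p(n)$, the matrix $A_-$ is standard normal, and $\|\hat\Sigma-I\|=O_p(\sqrt{p/n})$. Since $p\sqrt h/n\to0$, we obtain, uniformly in $\lambda$,
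$$
\|\tilde B_+\|_F=O_p(1),\qquad\|\tilde B_-\|_F=O_p(\sqrt{ph/n}).
$$
Bernstein's inequality gives $\max_{l\le q,\,j\ne l}|\hat\Sigma_{jl}|=O_p(\sqrt{\log p/n})$. Using $\|\cdot\|_1\le\sqrt h\,\|\cdot\|$,
$$
\sup_\lambda\max_j\frac{\|a_j^*-a_j\|_1}{h}=O_p\Big(\sqrt{\frac{\log p}{h}}+\frac p{\sqrt n}\Big)=o_p(1).\tag{B.9}
$$

*Step 3: the limits of $h^{-1}\|a_j\|_1$.* For the irrelevant predictors, Gaussian concentration gives
$$
\max_{j>q}\big|h^{-1}\|a_j\|_1-\sqrt{2/\pi}\big|=O_p(\sqrt{\log p/h}).
$$

Fix $j\le q$, and let $\bar m_k$ and $\bar v_k$ be the averages of $m_j(Y_i)$ and $v_j(Y_i)$ in slice $k$. Given the responses, the entries $a_{kj}=n_k^{-1/2}\sum_{i\text{ in slice }k}X_{ij}$ are independent, with means $\sqrt{n_k}\,\bar m_k$ and bounded variances $\bar v_k$.

Each slice has $\mu_n$-mass $1/h$, and $\mu_n\to\mu$. So, with probability tending to one, all but an arbitrarily small fraction of the slices lie in a fixed compact interval. Only boundedly many of those exceed any fixed length. Uniform continuity on that interval gives, in probability,
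$$
\frac1h\sum_k\sqrt{\bar v_k}\to\int\sqrt{v_j}\,d\mu,\qquad\frac1h\sum_k\min(|\bar m_k|,1)\to\int\min(|m_j|,1)\,d\mu.
$$

If $X_j$ is visible, the second limit is positive. Then $h^{-1}\|a_j\|_1\ge c\min_k\sqrt{n_k}-O_p(1)\to\infty$.

If $X_j$ is hidden, Lyapunov's theorem and the bounded fourth moments show that the conditional mean of $|a_{kj}|$ is $\sqrt{2\bar v_k/\pi}+o_p(1)$, uniformly in $k$. For small $\bar v_k$, this holds because both terms are at most $\sqrt{\bar v_k}$. The conditional variance of $h^{-1}\|a_j\|_1$ is $O(1/h)$, so $h^{-1}\|a_j\|_1\to s_j\sqrt{2/\pi}$.

Combining these limits with (B.8) and (B.9) proves the theorem. ∎

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, New York.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**, 1643-1697.

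Bekker, P. A. and van der Ploeg, J. (2005). Instrumental variable estimation based on grouped data. *Statist. Neerlandica* **59**, 239-267.

Bura, E. and Cook, R. D. (2001). Extending sliced inverse regression: the weighted chi-squared test. *J. Amer. Statist. Assoc.* **96**, 996-1003.

Cook, R. D. (1998). *Regression Graphics*. Wiley, New York.

Cook, R. D. and Ni, L. (2006). Using intraslice covariances for improved estimation of the central subspace in regression. *Biometrika* **93**, 65-74.

Cook, R. D. and Weisberg, S. (1991). Discussion of Li (1991). *J. Amer. Statist. Assoc.* **86**, 328-332.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Fung, W. K., He, X., Liu, L. and Shi, P. (2002). Dimension reduction based on canonical correlation. *Statist. Sinica* **12**, 1093-1114.

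Geary, R. C. (1935). The ratio of the mean deviation to the standard deviation as a test of normality. *Biometrika* **27**, 310-332.

Hausman, J. A., Newey, W. K., Woutersen, T., Chao, J. C. and Swanson, N. R. (2012). Instrumental variable estimation with heteroskedasticity and many instruments. *Quant. Econom.* **3**, 211-255.

Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* **20**, 1040-1061.

Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *Ann. Statist.* **42**, 1751-1786.

Krzakala, F., Mergny, P. and Piccolo, V. (2026). Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction. *J. Amer. Statist. Assoc.* **102**, 997-1008.

Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316-327.

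Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49**, 1-20.

Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* **46**, 580-610.

Liu, J., Zhang, Y. and Li, J. (2026). Sufficient dimension reduction via inverse conditional mean or variance independence. arXiv:2605.07362.

Lu, Y. M. and Li, G. (2020). Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* **9**, 507-541.

Máté, A., Nevai, P. and Totik, V. (1991). Szegő's extremum problem on the unit circle. *Ann. of Math.* **134**, 433-453.

Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* **19**, 703-773.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* **17**, 1617-1642.

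Prendergast, L. A. and Garnham, A. L. (2014). Simple response and predictor transformations to adjust for symmetric dependency in dimension reduction for visualization. arXiv:1403.6206.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* **187**, 1213-1228.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer, Berlin.

Simon, B. (2009). Weak convergence of CD kernels and applications. *Duke Math. J.* **146**, 305-330.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, Y. and Li, L. (2011). Asymptotic properties of sufficient dimension reduction with a diverging number of predictors. *Statist. Sinica* **21**, 707-730.

Yin, X. and Cook, R. D. (2002). Dimension reduction for the conditional $k$th moment in regression. *J. Roy. Statist. Soc. Ser. B* **64**, 159-176.

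Zhu, L. X., Miao, B. and Peng, H. (2006). On sliced inverse regression with high-dimensional covariates. *J. Amer. Statist. Assoc.* **101**, 630-643.
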